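# THE PRICE OF FREEZING THE STATE OF CHARGE IN TWO-TIMESCALE STORAGE CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-timescale storage controllers read the state of charge of a fast battery once per period and then run for $T$ slots without feedback. If the battery takes $\kappa$ periods to fill, the Lyapunov scheme of Gupta and Kekatos has normalized suboptimality $O(1/\kappa)$. This work determines the best worst-case gap that any such controller can attain against the exact feedback optimum. Batteries are lossless, costs are convex with bounded marginal prices, and data are iid with known laws. The slow battery is at least as large as the fast one and no more powerful. For $T\ge2$ and $2\le\kappa\le e^{\sqrt T}$, the gap is $\Theta(\kappa^{-2})$. If the battery may clip infeasible requests and $T$ exceeds a large absolute constant, it is $\Theta(\kappa^{-2}\sqrt{\ln\kappa/T})$ in the same range. The upper bounds follow from a reduction that removes within-period feedback from an arbitrary controller in exchange for extra capacity.

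***Index Terms*—** Energy storage, two-timescale control, delayed feedback, lower bounds.

## 1. INTRODUCTION

Batteries are often dispatched every few minutes under instructions that are revised only hourly. Such instructions can respond to the current price and load, but not to how the state of charge (SoC) has evolved within the hour. The microgrid scheme of Gupta and Kekatos [1] has this form, since it freezes the virtual queue of the fast battery for $T$ slots. Its suboptimality bound is of order $1/\kappa$, where $\kappa$ is the number of periods needed to fill that battery. It is natural to ask how much of this loss is caused by freezing itself.

Earlier work falls into three groups. The first uses Lyapunov optimization, on one timescale [2], [3] or with frozen queues on two [4], [5]. For lossless storage, its guarantees are first order in the inverse capacity. The second proves lower bounds for storage controllers with full feedback, measured against hindsight benchmarks [6], [7]. The third concerns restricted feedback. The loss from hourly SoC-independent bids is evaluated by simulation in [8]. Reductions from delayed to immediate feedback are developed for online learning in [9], where no storage constraint is present. We are not aware of a second-order guarantee, or of a matching lower bound, for frozen storage control.

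This work provides both. Under the assumptions of Section 2 and for $2\le\kappa\le e^{\sqrt T}$, the normalized worst-case gaps are as follows.

| Controller | Gap to the feedback optimum |
|---|---|
| Scheme of [1] | $O(1/\kappa)$ |
| Best frozen controller, $T\ge2$ | $\Theta(1/\kappa^2)$ |
| Best frozen controller with clipping, $T\ge T_0$ | $\Theta\big(\sqrt{\ln\kappa/T}\,/\kappa^2\big)$ |

Here $T_0$ is a large absolute constant, and no constants have been optimized. For larger $\kappa$, the upper and lower bounds differ by at most a factor $O(\ln^{3/2}\kappa)$.

The upper bounds simulate a feedback controller one period ahead of time. The simulated data are drawn so that the offset between the unclipped and simulated SoCs keeps a fixed distribution. Holding an offset in an exactly stationary law is an idea used in online discrepancy [10], and it is related to Markov intertwining [11]. The ingredient needed here is one density that has every distribution on $[-1,1]$ as a convolution factor. Its construction uses infinite products in the manner of Ingham [12]; see also [13] on making signed convolutions nonnegative. The reduction takes a feedback controller as input, and the cost of computing that controller is not addressed.

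## 2. MICROGRID MODELING

The model is that of [1] with symmetric rate limits. Slots $t=0,1,\dots$ are grouped into periods $n=\lfloor t/T\rfloor$. At the start of period $n$, the controller charges the slow battery by $B_n$. It also buys energy $E_n$, with $|E_n|\le\bar E$, for uniform delivery over the period. In slot $t$ it charges the fast battery by $b_t$. The SoCs obey

$$S_{n+1}=S_n+B_n,\qquad 0\le S_n\le\bar S,\qquad |B_n|\le\bar B, \tag{1}$$

$$s_{t+1}=s_t+b_t,\qquad 0\le s_t\le\bar s,\qquad |b_t|\le\bar b. \tag{2}$$

With net load $\ell_t$, the cost of period $n$ is

$$C_n(B_n+E_n)+\sum_{t=nT}^{nT+T-1}c_t(\ell_t+b_t-E_n/T).$$

All cost functions are convex, and $C_n(0)$ and $c_t(\ell_t)$ are integrable. All subgradients lie in an interval $[\underline g,\bar g]$ of length $\Delta>0$ and midpoint $g_0$. Hence, changing each $b_t$ by $z_t$ changes the total cost over any horizon by at most

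$$\Big|g_0\sum_t z_t\Big|+\frac\Delta2\sum_t|z_t|. \tag{3}$$

An iid sequence $\xi_n$ is observed at the period starts. The value $\xi_n$ determines $C_n$ and a law $Q_n$. Given this sequence, the fast data $\omega_t=(c_t,\ell_t)$ are independent with laws $Q_n$. All laws are known. This covers iid fast data, and it also lets real-time prices depend on the time-ahead price.

Define $R:=T\bar b$ and $\kappa:=\bar s/R$. The gap bounds assume

$$\kappa\ge2,\qquad \bar S\ge\bar s,\qquad \bar B\le R. \tag{A}$$

The first condition is also assumed in [1]. The other two say that the slow battery is at least as large as the fast one and no more powerful.

## 3. PROBLEM FORMULATION

A controller selects $(B_n,E_n)$ from a random seed, the values $\xi_0,\dots,\xi_n$, and the fast data of earlier periods. In slot $t$ it requests the charge $r_t(\omega_t)$, where the *rule* $r_t$ takes values in $[-\bar b,\bar b]$. A *feedback* controller may select $r_t$ using also all fast data before slot $t$.

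Let $\phi(\pi)$ be the limit superior of the expected cost per slot of controller $\pi$. Let $\phi^*(s)$ be its infimum over almost surely feasible feedback controllers when the fast capacity is $s$. Thus $\phi^*(\bar s)$ is the exact optimum that [1] approximates.

The initial fast SoC does not affect $\phi^*$. Indeed, replaying decisions from another initial SoC, truncated at the capacity limits, alters them by a bounded total amount. Averaging the decisions of two controllers shows that $\phi^*$ is convex.

A controller is *frozen* if it selects all $T$ rules of a period together with $(B_n,E_n)$. Two notions of feasibility are considered:

- A *strict* controller must satisfy (2) almost surely with $b_t=r_t(\omega_t)$. The scheme of [1] is strict.
- For a *clipped* controller, $s_{t+1}$ is the projection of $s_t+r_t(\omega_t)$ onto $[0,\bar s]$, and $b_t=s_{t+1}-s_t$.

The price of freezing is

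$$G_{\rm str}(T,\kappa):=\sup\ \inf_{\pi\ \rm strict}\ \frac{\phi(\pi)-\phi^*(\bar s)}{\Delta\bar b},$$

where the supremum is over instances satisfying (A) with the given $T$ and $\kappa$. Define $G_{\rm clip}\le G_{\rm str}$ likewise. In this normalization, the analysis of [1] gives $G_{\rm str}\le1/(\kappa-2)$.

A feedback controller can be frozen by running it on simulated data and applying its rules to the true data. With independent simulations, expected costs are preserved, but the two SoCs drift apart. The next lemma makes it possible to prevent this drift. Below, $A_0,A_1,\dots$ denote positive absolute constants.

**Lemma 1.** *There is a positive, even probability density $f$ with the following properties.*

*(i) For every law $\mu$ on $[-1,1]$, there is a probability density $f_\mu$ with $\mu*f_\mu=f$.*

*(ii) If $U$ is a sum of $T$ independent draws from $f$ and $L\ge1$, then*

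$$\mathbb E\big(|U|-A_0(\sqrt{TL}+L^{3/2})\big)^+\le\tfrac14\sqrt T e^{-L}.$$

*Proof of Lemma 1.* The function $\psi(z):=6(z-\sin z)/z^3$ is even and entire. It satisfies $\psi(z)=1+O(z^2)$ near zero and $|\psi(z)|\le A_1e^{|\operatorname{Im}z|}/(1+|z|^2)$. For real $x$, it holds that $A_2/(1+x^2)\le\psi(x)\le1$, and $\psi(x)\le1/e$ when $|x|\ge5$. Cauchy's estimate on a circle of radius $j\ge1$ around $x$ gives

$$|\psi^{(j)}(x)|\le\frac{j!}{j^j}\cdot\frac{2A_1e^j(1+j^2)}{1+x^2}\le A_3^j\,\psi(x).$$

Choose $a_i\propto i^{-3/2}$ with $\sum_{i\ge1}a_i=1/(4A_3)$. The product $\prod_i\psi(a_iz)$ converges locally uniformly in the plane and is positive on the real line. Counting the indices with $a_i|x|\ge5$ bounds it by $e\exp(-A_4|x|^{2/3})$. Normalize it to a density $f$. Leibniz's rule for the partial products gives, in the limit,

$$|f^{(j)}|\le4^{-j}f\quad\text{for all }j.$$

In particular, $f(x+y)\le e^{|y|/4}f(x)$.

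For (i), put $\nabla f:=f-\mu*f$ and $f_\mu:=\sum_{j\ge0}\nabla^jf$. The term $\nabla^jf$ is an average of $j$-fold finite differences with steps in $[-1,1]$. Therefore

$$|\nabla^jf(x)|\le\sup_{|y|\le j}|f^{(j)}(x+y)|\le(e^{1/4}/4)^jf(x)\le3^{-j}f(x).$$

The series converges absolutely, and $f_\mu\ge f/2$. Telescoping gives $\mu*f_\mu=f_\mu-\nabla f_\mu=f$, so $f_\mu$ integrates to one.

For (ii), let $u\sim f$, $l\ge1$, and $y:=A_5(l+\ln T)^{3/2}$. For large $A_5$, we have $T\Pr(|u|>y)\le e^{-l}/2$. Put $u':=u\mathbf 1\{|u|\le y\}$. If $0<\lambda\le A_4y^{-1/3}/2$, symmetry gives

$$\mathbb Ee^{\lambda u'}\le1+\lambda^2\,\mathbb E\big[u^2e^{A_4|u|^{2/3}/2}\big]\le e^{A_6\lambda^2}.$$

Chernoff's bound then yields $\Pr\big(|U|>A_6\lambda T+(l+2)/\lambda\big)\le e^{-l}$.

Take $\lambda=\min\{\sqrt{l/T},A_4y^{-1/3}/2\}$. The threshold is $O(\sqrt{Tl}+l\sqrt{l+\ln T})$. Since $l\sqrt{\ln T}\le l^{3/2}+\ln^{3/2}T$, it is at most $x(l):=A_7(\sqrt{Tl}+l^{3/2})$. Consequently,

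$$\mathbb E(|U|-x(l))^+\le\int_l^\infty e^{-v}x'(v)\,dv\le A_8\sqrt Te^{-l/2}.$$

Taking $l$ to be a large constant multiple of $L$ proves (ii). $\square$

Use units with $\bar b=1$. Given a rule $r_t$, let $\mu_t$ be the law of $r_t(\omega)$ for $\omega\sim Q_n$. By Lemma 1, a stored number $u_t\sim f$ can be split into a simulated charge and an independent remainder. To do so, draw $\tilde\omega_t$ from the probability law

$$\frac{f_{\mu_t}(u_t-r_t(\omega))}{f(u_t)}\,Q_n(d\omega). \tag{4}$$

Once the true data arrive, the true request replaces the simulated one:

$$u_{t+T}:=u_t-r_t(\tilde\omega_t)+r_t(\omega_t). \tag{5}$$

**Algorithm 1** Freezing a feedback controller $\pi$

1. Draw $u_0,\dots,u_{T-1}$ independently from $f$. Repeat Steps 2–5 for $n=0,1,\dots$
2. Observe $\xi_n$ and pass it to $\pi$. Apply the $(B_n,E_n)$ that $\pi$ selects on the simulated history.
3. For $t=nT,\dots,nT+T-1$, obtain $r_t$ from $\pi$, draw $\tilde\omega_t$ from (4), and pass $\tilde\omega_t$ to $\pi$.
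4. Issue the $T$ rules. In the strict version, issue $\min\{r_t,0\}$ instead if $s_{nT}>\bar s-R$, and $\max\{r_t,0\}$ if $s_{nT}<R$.
5. After the period, apply (5) with the unmodified rules.

Steps 2–4 precede the first slot of the period, so the algorithm is frozen.

## 4. ALGORITHM PERFORMANCE

We first show that the simulation is exact. Let $\mathcal H_t$ be generated by the seed of $\pi$, the whole sequence $\{\xi_n\}$, and $\tilde\omega_0,\dots,\tilde\omega_{t-1}$.

**Lemma 2.** *Given $\mathcal H_t$, the variables $u_t,\dots,u_{t+T-1}$ are iid with density $f$, and each of $\tilde\omega_t$ and $\omega_t$ has law $Q_n$.*

*Proof of Lemma 2.* The first claim holds at $t=0$. Assume it at $t$ and condition on $\mathcal H_t$, which fixes $r_t$. By (4), the pair $(u_t,\tilde\omega_t)$ has law $f_{\mu_t}(u-r_t(\omega))\,du\,Q_n(d\omega)$. Thus $v_t:=u_t-r_t(\tilde\omega_t)$ has density $f_{\mu_t}$ and is independent of $\tilde\omega_t\sim Q_n$.

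The true $\omega_t$ is not used in generating $\tilde\omega_0,\dots,\tilde\omega_t$ or $u_0,\dots,u_{t+T-1}$. Hence it has law $Q_n$, and

$$v_t,\ \tilde\omega_t,\ \omega_t,\ u_{t+1},\dots,u_{t+T-1}$$

are conditionally independent. It follows that $u_{t+T}=v_t+r_t(\omega_t)$ has density $f$ and is independent of $(\tilde\omega_t,u_{t+1},\dots,u_{t+T-1})$. This is the first claim at $t+1$. $\square$

The next result exchanges feedback for capacity. It does not need (A).

**Proposition 1.** *Let $\pi$ be feasible for fast capacity $s\ge R$. Let $L\ge1$ and $m:=4A_0\bar b(\sqrt{TL}+L^{3/2})$. The clipped version of Algorithm 1 with $\bar s=s+m$, and the strict version with $\bar s=s+m+4R$, are feasible and have cost at most*

$$\phi(\pi)+\Delta\bar b\,e^{-L}/\sqrt T.$$

*Proof of Prop. 1.* Take $\bar b=1$. By Lemma 2, the simulated run has the law of a true run of $\pi$. Its slow decisions are therefore feasible, and its fast SoC $\tilde s_t$ lies in $[0,s]$. The real fast SoC is kept feasible by clipping or by Step 4.

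Both $E_n$ and $r_t$ are $\mathcal H_t$-measurable. By Lemma 2, the unmodified requests $r_t(\omega_t)$ thus have exactly the expected cost of $\pi$. It remains to bound the corrections $z_t:=b_t-r_t(\omega_t)$. Define

$$U_t:=\sum_{i=t}^{t+T-1}u_i,\qquad \hat s_t:=\tilde s_t+U_t+\frac{\bar s-s}2,\qquad D_t:=s_t-\hat s_t.$$

By (5), $\hat s_{t+1}-\hat s_t=r_t(\omega_t)$, so $D_{t+1}=D_t+z_t$. Put

$$O_n:=\max_{nT\le t\le(n+1)T}(|U_t|-m/2)^+.$$

All corrections in one period have the same sign. This is immediate in the strict version. In the clipped version, $\bar s>R$ prevents the battery from being both full and empty within a period. Suppose that period $n$ has a negative correction. Then $D_{(n+1)T}\ge-O_n$ in both versions:

- *Clipped.* After the last correction, the real SoC is $\bar s$ while $\hat s\le\bar s+O_n$.
- *Strict.* Here $s_{nT}>\bar s-R$ and $\hat s_{nT}\le\bar s-2R+O_n$. Thus $D_{nT}\ge R-O_n$, and the corrections total at most $R$ in absolute value.

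Positive corrections are symmetric. Every period therefore satisfies

$$\sum_{t=nT}^{nT+T-1}|z_t|\le|D_{nT}|-|D_{(n+1)T}|+2O_n. \tag{6}$$

Each $U_t$ appearing in $O_n$ is a suffix sum of $(u_{nT},\dots,u_{nT+T-1})$ plus a prefix sum of the next block. Each block is iid and symmetric. Lévy's maximal inequality, applied to the two blocks separately, and Lemma 1 give

$$\mathbb EO_n\le4\,\mathbb E(|U_0|-m/4)^+\le\sqrt Te^{-L}.$$

Summing (6) bounds the long-run mean of $|z_t|$ by $2e^{-L}/\sqrt T$. The partial sums $D_t-D_0$ of the corrections have bounded expected absolute value. The claim follows from (3). $\square$

The extra capacity is priced next. The drift argument is that of [1], and convexity supplies the second factor of $1/\kappa$.

**Lemma 3.** *Under (A), $G_{\rm str}\le2/\kappa$. Moreover, for $0\le m\le\bar s/2$,*

$$\phi^*(\bar s-m)-\phi^*(\bar s)\le\frac{8m}{R}\cdot\frac{\Delta\bar b}{\kappa^2}.$$

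*Proof of Lemma 3.* We show that for $0<s\le\bar s$, the infimal cost of strict controllers with capacity $s$ is at most

$$\phi^*(\bar s)+2\Delta\bar bR/s. \tag{7}$$

If $s\le4R$, copy the slow decisions of a near-optimal controller and leave the fast battery idle. By (3), this loses at most $\Delta\bar b/2$.

If $s>4R$, put $V:=(s-2R)/\Delta$ and define the prices

$$\Theta_n:=\bar g-(S_n-R)/V,\qquad\theta_n:=\bar g-(s_{nT}-R)/V.$$

Let $Y_n$ be the total fast charge in period $n$. Minimize the expected period cost minus $\Theta_nB_n+\theta_nY_n$, subject only to the rate limits. This is a frozen controller. A battery starting below $R$ charges at full rate, and one starting above $s-R$ discharges at full rate, so the controller is strict.

For any fixed pair of prices, the minimum averaged over $\xi_n$ is at most $T\phi^*(\bar s)$. This holds because $B_n$ and $Y_n$ have bounded partial sums under every feasible controller. The function $\frac V2(\Theta_n^2+\theta_n^2)$ increases in one period by at most $-\Theta_nB_n-\theta_nY_n+R^2/V$. Summing over periods bounds the cost by

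$$\phi^*(\bar s)+\frac{R^2}{TV}=\phi^*(\bar s)+\frac{\Delta\bar bR}{s-2R},$$

which proves (7).

Taking $s=\bar s$ gives the first claim. Taking $s=\bar s/2$ gives $\phi^*(\bar s/2)-\phi^*(\bar s)\le4\Delta\bar b/\kappa$, and convexity of $\phi^*$ gives the second. $\square$

**Proposition 2.** *For all $T\ge1$ and $\kappa\ge2$, with absolute implied constants,*

$$G_{\rm str}=O\!\left(\frac1{\kappa^2}\Big(1+\frac{\ln^{3/2}\kappa}T\Big)\right),\qquad G_{\rm clip}=O\!\left(\frac1{\kappa^2}\Big(\sqrt{\frac{\ln\kappa}T}+\frac{\ln^{3/2}\kappa}T\Big)\right).$$

*Proof of Prop. 2.* Take $L=2\ln\kappa$ in Prop. 1. Let $m'=m$ in the clipped case and $m'=m+4R$ in the strict case. If $m'\le\bar s/2$, apply Algorithm 1 to a near-optimal feedback controller for capacity $\bar s-m'\ge R$. By Lemma 3, the normalized gap is at most

$$\kappa^{-2}\big(8m'/R+T^{-1/2}\big).$$

If $m'>\bar s/2$, this quantity exceeds $2/\kappa$, so it remains a valid bound by Lemma 3. Substituting $m'$ proves both claims. $\square$

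## 5. WORST-CASE INSTANCES

One family of instances gives both lower bounds. Its costs are piecewise linear, its fast data are iid, and its slow battery is arbitrary.

Let $K:=\lceil3\kappa\rceil$ and $\delta:=2/(K+1)$, so that $1/(2\kappa)\le\delta\le1/\kappa$. Choose the energy unit so that $\bar s=KT$, which gives $3\le\bar b\le4$. Choose the price unit so that $\Delta=4$. Then $\Delta\bar b\le16$.

Set $\ell_t=0$ and $\bar E=T$. Net purchases then have bounded partial sums, so a common price shift leaves average costs unchanged, and we may take $g_0=0$. For a parameter $1\le H\le\kappa$, define

$$C_n(P)=-2\epsilon_nP,\qquad c_t(p)=(1+\delta H\chi_t)|p|,$$

where $\epsilon_n\in\{-1,1\}$ and $\chi_t\in\{0,1\}$ are independent fair coins. Call slot $t$ *expensive* if $\chi_t=1$ and *cheap* otherwise.

Whatever the $b_t$ are, $E_n=\epsilon_nT$ is optimal, because real-time slopes are at most 2 in absolute value. The slow battery contributes a separate cost, which a feedback controller can match by copying its decisions. It therefore suffices to compare the mean per period $J$ of $M+\delta HM'$, where

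$$M:=\sum_t|b_t-\epsilon_n|,\qquad M':=\sum_t\chi_t|b_t-\epsilon_n|,$$

and the sums run over one period. Write $\langle\cdot\rangle$ for the expected average over $N$ periods. Terms that vanish as $N\to\infty$ are omitted.

Let $h$ interpolate linearly the values $h(jT)=\frac{\delta T}2(j-K/2)^2$ for $j=-1,\dots,K+1$. Its slope is $\pm1$ outside $[0,\bar s]$ and at most $1-\delta$ in absolute value inside. Consider a period with initial SoC $x$ and final SoC $x'$. Put $x^\circ:=x+\epsilon_nT$, and let $q$ be the distance from $x^\circ$ to $[0,\bar s]$. Since $q\le|x^\circ-x'|\le M$,

$$h(x^\circ)-h(x')\le q+(1-\delta)(M-q). \tag{8}$$

Also, $\mathbb E[h(x^\circ)\mid x]=h(x)+\delta T/2$. Summing (8) over periods yields

$$\langle M\rangle\ge\delta T/2+\delta\langle M-q\rangle. \tag{9}$$

We first bound the cost attainable with feedback.

**Lemma 4.** *If $H=1$, a feedback controller attains $J\le\delta T/2+\delta^2(T+1)/8$. If $8\ln H\le T$, one attains $J\le\delta T/2+4\delta^2(1+\ln H)$.*

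*Proof of Lemma 4.* Use $(k,\beta)=(0,1)$ for the first claim and $(k,\beta)=(4\ln H,3/2)$ for the second. Start at $s_0=T$, and end each period at the projection of $x^\circ$ onto $[k,\bar s-k]$. If $x^\circ$ already lies in this interval, take $b_t=\epsilon_n$.

Suppose $x^\circ>\bar s-k$; the lower boundary is symmetric. The controller must sell $M=x^\circ-\bar s+k\le T$ units. Let its cumulative sales be $\Pi_0=0$ and

$$\Pi_{\tau+1}=\min\big\{M,\ \max\{\Pi_\tau+4(1-\chi_{nT+\tau}),\ \beta(\tau+1)-k\}\big\}.$$

The increments lie in $[0,4]$, so $b_t\in[-3,1]$. Since $\Pi_\tau\ge\min\{M,\beta\tau-k\}$, we have $\Pi_T=M$, and the SoC $x+\tau-\Pi_\tau$ never exceeds $\bar s$. The SoC also stays at least $x-T\ge0$. Moreover, $M-q\le k$, and (8) holds with equality. Hence so does (9).

Consider the walk on $\{0,\dots,K\}$ that starts at $j_0=1$, has steps $\epsilon_n$, and stays put when blocked. Since $k\le T/2$, induction gives $|s_{nT}-j_nT|\le k$, and trading occurs only if $j_{n+1}\in\{0,K\}$. The walk has a uniform stationary law. Thus trading periods have frequency at most $\delta$, and exactly $\delta/2$ when $k=0$.

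For $(k,\beta)=(0,1)$, an expensive slot sells at most one unit, and it sells nothing directly after a cheap slot of the same period. A trading period therefore has $\mathbb EM'\le\frac12+\frac{T-1}4$. This proves the first claim.

For $\beta=3/2$, let $N_\tau$ count the cheap slots among the first $\tau$. Every cheap slot before the last expensive sale sells four units, so

$$M'\le\Big(\max_\tau(\beta\tau-4N_\tau)-k\Big)^+.$$

The process $\exp((\beta\tau-4N_\tau)/4)$ is a supermartingale, since $e^{3/8}+e^{-5/8}<2$. Its maximal inequality gives $\mathbb EM'\le4e^{-k/4}=4/H$. Hence $J\le\delta T/2+\delta^2(k+4)$. $\square$

**Proposition 3.** *Let $\kappa\ge2$ and $T_0:=5280^2$. Then*

$$G_{\rm str}\ge\frac1{1024\,\kappa^2}\quad\text{for }T\ge2,\qquad G_{\rm clip}=\Omega\!\left(\frac1{\kappa^2}\min\Big\{1,\sqrt{\frac{\ln\kappa}T}\Big\}\right)\quad\text{for }T\ge T_0.$$

*Proof of Prop. 3.* Fix a frozen controller. Within a period, let $\mathbb E$ be conditional on $\epsilon_n$, the seed, and the past. The rules are then fixed functions of $\chi_t$. Define

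$$w:=\mathbb E[M-q+HM'].$$

By (9), $J\ge\delta T/2+\delta\langle w\rangle$ and $\langle M\rangle\ge\delta T/2$. Therefore, if $w\ge\alpha\,\mathbb EM$ in every period,

$$J\ge\delta T/2+\alpha\delta^2T/2. \tag{10}$$

If $q=0$, then $w\ge\mathbb EM$. By symmetry, it remains to treat $q>0$ and $\epsilon_n=1$.

*Strict controllers.* Take $H=1$. All slots are expensive with positive probability, so feasibility requires $\sum_t(1-r_t(1))\ge q$. Hence $\mathbb EM'\ge q/2$ and $w\ge\mathbb EM-q/2\ge\mathbb EM/2$. By (10) and Lemma 4, the loss per period is at least

$$\frac{\delta^2T}4-\frac{\delta^2(T+1)}8\ge\frac{\delta^2T}{16}.$$

Dividing by $T\Delta\bar b\le16T$ proves the first claim.

*Clipped controllers.* Take

$$L:=\min\{1+\lfloor\log_{11}\kappa\rfloor,\ \lfloor T/T_0\rfloor\},\qquad H:=11^{L-1}.$$

Since $x>\bar s-T\ge R$, the battery cannot empty during the period. Put $y_t:=\bar s-s_t$ and $\sigma_t:=(1-r_t)^+$. The amount sold in slot $t$ is

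$$(1-b_t)^+=\max\{\sigma_t(\chi_t),(1-y_t)^+\}.$$

Let $\Sigma:=\sum_t\sigma_t(\chi_t)$ and $F:=\sum_t(1-y_t)^+$. Total sales lie between $q$ and $M$, so $q-F\le\Sigma\le M$. Since $y_t$ is independent of $\chi_t$,

$$\mathbb EF\le2\,\mathbb EM'\le2w/H,\qquad\sum_t\sigma_t(1)\le2\,\mathbb EM'\le2w. \tag{11}$$

Write $\Sigma=\mathbb E\Sigma-X$, where $X:=\sum_ta_t(2\chi_t-1)$ and $a_t:=(\sigma_t(0)-\sigma_t(1))/2$. By (11),

$$\sum_ta_t=\mathbb E\Sigma-\sum_t\sigma_t(1)\ge q-4w.$$

Also, $\mathbb E\Sigma\le\mathbb EM\le q+w$, so $F\ge q-\Sigma\ge X-w$.

Suppose $w<q/8$. The mean $\bar a$ of the coefficients is then at least $q/(2T)$. Let $W$ be a sum of $T$ independent fair signs. Averaging over permutations of the coefficients and applying Jensen's inequality gives

$$2w/H\ge\mathbb E(X-w)^+\ge\mathbb E(\bar aW-w)^+. \tag{12}$$

Split the signs into $L$ blocks, each of size at least $T/(2L)$. A sum of $i$ signs has fourth moment at most $3i^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt i/2$ with probability at least $3/32>1/11$. Hence

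$$\Pr\big(W\ge\sqrt{TL/8}\big)\ge11^{-L}.$$

Substitution into (12) gives $23w\ge q\sqrt{L/(32T)}$, so $q\le131\,w\sqrt{T/L}$. The last inequality also holds when $w\ge q/8$. In both cases,

$$\mathbb EM\le q+w\le132\,w\sqrt{T/L}.$$

Finally, $4(1+\ln H)\le10L\le T/2$, so Lemma 4 applies. By (10) and $T\ge T_0L$, the loss per period is at least

$$\delta^2\Big(\frac{\sqrt{TL}}{264}-10L\Big)\ge\frac{\delta^2\sqrt{TL}}{528}.$$

Divide by $T\Delta\bar b\le16T$ and use $L=\Omega(\min\{\ln\kappa,T\})$. $\square$

If $\ln\kappa\le\sqrt T$, then $\ln^{3/2}\kappa/T\le\sqrt{\ln\kappa/T}\le1$. Props. 2 and 3 then match, which gives the orders stated in Section 1.

*Remark.* A sharper analysis alone cannot give these rates for the scheme of [1] when it is tuned to the range $[\underline g,\bar g]$. Its price for fast energy is affine in the SoC, is at least $\bar g$ at $R$, and is at most $\underline g$ at $\bar s-R$. Let it equal $g_0$ at $s^\circ$. Take $\bar E=0$ and linear real-time costs with equiprobable prices $g_0\pm\Delta/(2\kappa)$. Started at $s^\circ-R/2$, the scheme alternates between charging and discharging at full rate for a whole period, and it earns nothing on average. A feedback controller that trades $\bar b$ in the favorable direction whenever possible is blocked in at most a third of the slots. It earns at least $\Delta\bar b/(3\kappa)$ per slot.
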